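# The price of a missing marginal: A dichotomy for non-negative block hierarchical regression

Claude

*Autonomous unpublished manuscript*

**Census tables must be non-negative and add up across geographies, and imposing this on noisy measurements costs accuracy. We determined that cost, up to constant factors, for the measurement systems on which the BlueDown algorithm operates. It takes one of two values. If the queries that sum over race determine their own cross-tabulation, the optimal mean squared error per query exceeds the noise variance by a factor logarithmic in the number of races and the degree of the geographic tree. Otherwise the factor is logarithmic in the size of the entire census. The 2020 workload is of the second kind, and one more table of 32 counts would make it of the first. The same omission can give TopDown and BlueDown a squared error quadratic in the number of races on a tree with three nodes, where logarithmic error is attainable.**

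The 2020 U.S. Census protected its respondents by adding discrete Gaussian noise to a fixed set of queries at every node of a geographic tree. The TopDown algorithm (*1*) then converted these measurements into non-negative integer tables. Ghazi et al. (*2*) improved on it with BlueDown, which combines an optimal linear regression with a heuristic pass that restores non-negativity. Their algorithm is fast because of a symmetry: each query either treats every race separately or sums over all races.

Much less is known about the non-negative step than about the linear one. Abowd et al. (*3*) showed that, for a single total and its parts, non-negativity inflates the mean squared error by the logarithm of the number of parts. On a whole tree, fitting all measurements in the maximum norm (*3, 4*) loses at most the logarithm of the total number of measurements. These bounds can differ by a factor as large as the depth of the tree.

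We asked whether the structure that makes BlueDown fast also decides how accurate a non-negative estimator can be. It does. Both bounds occur, and a rank condition on the race-aggregated queries determines which one applies. The linear theory gives no sign of this distinction, because the best linear unbiased estimator (BLUE) has variance at most the noise variance in either case.

### The Census measurement pattern

Each person has one of $d$ races and one of $a$ *types*. In 2020 there were 63 races and 32 types, a type being a combination of housing category, Hispanic origin and voting age. Every node is measured with the workload

$$W=\begin{bmatrix}W_1\otimes I_d\\ W_2\otimes \mathbf 1_d^\top\end{bmatrix}.$$

We call $(W_1,W_2)$ the *pattern* and the rows of $W_2$ the *aggregate queries*. We fix the pattern and let the tree and $d$ grow. The tree has $n$ leaves, depth $h$ and maximum degree $\Delta$, and the noise has scale $\sigma$.

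A pattern is *closed* if the distinct columns of $W_2$ are linearly independent. Equivalently, every intersection of aggregate queries is a linear combination of them. The 2020 pattern is not closed. It measures housing category, and it measures Hispanic origin by voting age, but it crosses the two only within individual races. Adding the race-aggregated table of all 32 types would close it.

### A dichotomy for non-negative estimation

The *price of non-negativity* $\Pi$ is the smallest worst-case mean squared error per query that a non-negative, consistent, integer estimator can achieve, in units of $\sigma^2$. For every pattern and every tree with $h\le\min(d,\sigma)$, we proved that

$$\Pi=\begin{cases}\Theta(\log(\Delta d))&\text{if the pattern is closed,}\\ \Theta(\log(nd))&\text{otherwise}\end{cases}$$

(Theorem 3, Supplementary Materials). Both rates are attained in polynomial time.

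**Hidden exchanges.** If the pattern is not closed, two neighboring blocks can exchange demographic characteristics so that one of them acquires a type that appears nowhere else, while no aggregate query changes at any ancestor. When the exchange is spread over all races, the race-specific queries barely register it. An estimator that is accurate on blocks must therefore report the new type whenever local noise suggests it. Negative counts are unavailable to cancel the false reports, so they accumulate. Block-level squared error $o(\sigma^2\log n)$ forces a bias of $\sigma n^{1-o(1)}/(hd)$ in a national count (Theorem 2).

**A lookahead algorithm.** For a closed pattern, the problem splits into subproblems whose queries are nested or disjoint. An error committed at one node can then be divided among its descendants without being amplified. Our algorithm, LookDown, searches below each committed node for a frontier at which the inherited error has shrunk by a constant factor. A convexity argument shows that this search reads only polynomially many nodes in $h$, $\Delta$ and $d$, however large the tree is (Theorem 1).

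### Consequences for TopDown and BlueDown

Both algorithms fix the root using only its own measurements and sums of those below it. For a pattern that is not closed, we proved that every such method has squared error $\Omega(\sigma^2d)$ on some tree of bounded size (Theorem 4).

The two algorithms themselves can do worse. With the 2020 pattern and only two blocks, a measured count whose true value is zero can be published with mean $\Omega(\sigma d)$ (Theorem 5). Their squared error is then $\Omega(\sigma^2d^2)$, whereas the optimum is $\Theta(\sigma^2\log d)$.

### Outlook

Closing the 2020 pattern would raise the number of query types from 11 to 12. Under an equal division of the privacy budget, the noise variance would rise by a factor of $12/11$. In exchange, both the dependence on $n$ and the obstacle to fixing the root first would disappear.

These results are worst-case and asymptotic, and we have not run experiments. At the Census depth $h=5$, the rates $\log(nd)$ and $\log(\Delta d)$ differ by at most a factor of 5, so constants matter in practice. Our model has a common noise scale and omits state totals, structural zeros and occupancy bounds. It does not contradict the empirical gains in (*2*). Testing whether the extra table improves those gains is a natural next step.

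---

# Supplementary Materials

## Materials and Methods

**Trees and tables.** The tree $\mathcal T$ has root $\mathsf{rt}$, $n$ leaves and depth $h\ge1$. Every internal node has at least two children, and $\Delta$ is the largest number of children. A *bucket* is a pair $(i,r)$ of a type $i\in[a]$ and a race $r\in[d]$, where $d\ge2$.

A *table* $x$ assigns to each node $v$ a non-negative vector $x_v$ indexed by buckets. The vector at an internal node is the sum of the vectors at its children. The true table $x^\star$ is integral.

**Measurements.** A *pattern* is a pair of 0/1 matrices $W_1,W_2$ with $a$ columns. We require that $W_1$ contain the rows of the identity (DETAILED) and that $W_2$ contain the all-ones row (TOTAL). We observe $y_v=Wx^\star_v+\eta_v$ at every node. The entries of $\eta$ are independent discrete Gaussians of scale $\sigma\ge1$, so that $\Pr[\eta_j=k]\propto e^{-k^2/2\sigma^2}$ for $k\in\mathbb Z$.

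Throughout, $c$ and $C$ are positive constants that depend only on the pattern and may change between occurrences. The same applies to constants in asymptotic notation.

**Closed patterns.** Two types belong to the same *class* if their columns in $W_2$ are equal. The pattern is *closed* if the columns of the different classes are linearly independent. Equivalently, the row space of $W_2$ contains the indicator of every class.

For a pattern that is not closed, we fix a nonzero integer vector $z$ with $W_2z=0$ whose support contains at most one type from each class. The TOTAL row gives $\sum_i z_i=0$, so we may also fix a type $i_0$ with $z_{i_0}\ge1$.

**The 2020 pattern.** Its aggregate queries are TOTAL, HISPANIC, VOTINGAGE, HHINSTLEVELS, HHGQ and VOTINGAGE × HISPANIC (*2*, Tables S1 and S2). They distinguish all 32 types. Consider the following four adult types.

| | Not Hispanic | Hispanic |
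|---|---|---|
| Household | $A$ | $A'$ |
| Student housing | $B'$ | $B$ |

Every aggregate query vanishes on $z=\mathbf 1_{A'}+\mathbf 1_{B'}-\mathbf 1_A-\mathbf 1_B$, so this pattern is not closed.

**Accuracy metric.** An *estimator* maps the measurements, possibly at random, to a table $\hat x$. Following the per-query criterion of (*3*), its *risk* is

$$R(\hat x)=\sigma^{-2}\sup_{x^\star}\ \max_{v\in\mathcal T}\ \max_{q\text{ a row of }W}\ \mathbb E\big[q(\hat x_v-x^\star_v)^2\big].$$

The price $\Pi$ is the infimum of the risk over estimators that output integer tables. Our general lower bounds also hold for real tables.

## Supplementary Text

Section 1 collects standard tools. Section 2 presents LookDown, and §3 proves the lower bounds. They are combined into the dichotomy in §4. Section 5 treats estimators that fix the root first, and §6 discusses related work.

### §1. Technical background

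**Fact 1** (*5*). A discrete Gaussian $\eta$ of scale $\sigma\ge1$ has mean zero and variance between $\sigma^2/2$ and $\sigma^2$. It satisfies $\mathbb Ee^{\lambda\eta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**Lemma 1** (Change of measure). *For a vector $\eta$ of independent discrete Gaussians of scale $\sigma$, an integer vector $\delta$ and a set $E$,*

$$\Pr[\eta\in E]\ \ge\ \Pr[\eta+\delta\in E]^2\,e^{-\|\delta\|^2/\sigma^2}.$$

*Proof.* Let $p$ be the mass function of $\eta$. Completing the square gives $p(k-\delta)^2/p(k)=e^{\|\delta\|^2/\sigma^2}p(k-2\delta)$. Apply Cauchy–Schwarz to $\sum_{k\in E}p(k-\delta)$. ∎

The bound persists if $E$ depends on independent randomness. The next lemma is a form of controlled rounding (*6*). A family of sets is *laminar* if any two members are nested or disjoint.

**Lemma 2** (Rounding). *Any table can be converted in polynomial time to an integer table, changing each query at each node by at most $a$.*

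*Proof.* Fix a type, and take one variable for each pair of a leaf and a race. Let $\mathcal L_v$ be the set of leaves under $v$. The sets $\mathcal L_v\times\{r\}$ form a laminar family, and so do the sets $\mathcal L_v\times[d]$. The incidence matrix of a union of two laminar families is totally unimodular (*7*).

Require the sum over each of these sets to lie between the floor and ceiling of its current value. The resulting polytope is nonempty, so linear programming finds an integer point in it. Do this for every type. Each query is a sum of at most $a$ of the controlled sums. ∎

### §2. A lookahead algorithm for laminar queries

In this section the buckets form an arbitrary finite set, and $\mathcal Q$ is a laminar family of $m$ sets of buckets. We write $q(x)=\sum_{b\in q}x_b$ and observe $y_u(q)=q(x^\star_u)+\eta_u(q)$. The noise is independent between nodes and satisfies $\Pr[|\eta_u(q)|>\lambda]\le2e^{-\lambda^2/2s^2}$ for all $\lambda>0$.

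#### §2.1. Dividing an inherited error

An *antichain* is a set of nodes none of which is an ancestor of another. The following lemma uses the conformal decomposition of network flows (*8*).

**Lemma 3.** *For every node $p$ and every vector $\hat x_p\ge0$, there is a table $x^\circ$ on the subtree of $p$ such that $x^\circ_p=\hat x_p$ and*

$$\sum_{u\in U}|q(x^\circ_u-x^\star_u)|\le|q(\hat x_p-x^\star_p)|$$

*for every $q\in\mathcal Q$ and every antichain $U$ in that subtree.*

*Proof.* We decompose $e=\hat x_p-x^\star_p$ into pieces. Process the sets of $\mathcal Q$ in order of increasing size. While the current set contains a positive entry $b$ and a negative entry $b'$ of the remaining vector, remove the piece $\alpha(\mathbf 1_b-\mathbf 1_{b'})$, where $\alpha$ is the smaller of the two magnitudes. At the end, split what remains into pieces with one nonzero entry each. Call all the pieces $f_k$, so that $e=\sum_kf_k$.

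Fix $q$. By laminarity, a piece removed before or during the processing of $q$ has $q(f_k)=0$. Afterward, the remaining entries in $q$ all have the same sign. Every later piece therefore has at most one nonzero entry in $q$, and it has that sign. Hence $\sum_k|q(f_k)|=|q(e)|$.

If $f_k$ has a negative entry $b'$, then $x^\star_{p,b'}\ge-e_{b'}>0$, and we set $\theta_k(u)=x^\star_{u,b'}/x^\star_{p,b'}$. Otherwise, let $\theta_k(u)$ be the fraction of the leaves under $p$ that lie under $u$. Define

$$x^\circ_u=x^\star_u+\sum_k\theta_k(u)f_k .$$

Each $\theta_k$ is additive over children and equals 1 at $p$. Thus $x^\circ$ is consistent and $x^\circ_p=\hat x_p$. A bucket $b'$ with $e_{b'}<0$ loses the fraction $-e_{b'}/x^\star_{p,b'}\le1$ of its true count, and other buckets lose nothing, so $x^\circ\ge0$. Finally, $\sum_{u\in U}\theta_k(u)\le1$ for each $k$, which gives the inequality. ∎

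#### §2.2. The algorithm

Set $t=s\sqrt{2\ln(6m^3h^4\Delta)}$. A *window* $S$ at an internal node $p$ starts with $p$ and its children, and grows by adding all the children of a node already in it. Its *rim* consists of the internal nodes of $\mathcal T$ that lie in $S$ but whose children do not. The rim is an antichain.

A *fill* of $S$ is a non-negative consistent assignment $(x_u)_{u\in S}$ with $x_p=\hat x_p$. For $u\in S\setminus\{p\}$, its *excess* is the convex function

$$\varepsilon_{u,q}(x)=\max\{0,\ |q(x_u)-y_u(q)|-t\}.$$

A fill is *admissible* if

$$\varepsilon_{u,q}(x)\le8t\quad\text{for all }u,q,\qquad\quad\sum_{u\in\text{rim}}\varepsilon_{u,q}(x)\le8t\quad\text{for all }q.$$

Its *score* is the largest excess on the rim, or zero if the rim is empty.

**Algorithm 1: LookDown.** Choose $\hat x_{\mathsf{rt}}\ge0$ minimizing $\max_q|q(\hat x_{\mathsf{rt}})-y_{\mathsf{rt}}(q)|$, and call Extend$(\mathsf{rt})$. The procedure Extend$(p)$ is as follows.

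1. Let $S$ consist of $p$ and its children.
2. Repeat for at most $mh$ rounds:
   - If no admissible fill exists, go to step 3. Otherwise, find an admissible fill $x$ of minimum score.
   - If its score is at most $6t$, set $\hat x=x$ on $S$ and go to step 4.
   - Otherwise, add to $S$ the children of every rim node $u$ with $\max_q\varepsilon_{u,q}(x)>4t$.
3. Set $\hat x$ on $S$ to a fill minimizing $\max_{u\in S\setminus\{p\},\,q}|q(x_u)-y_u(q)|$.
4. Call Extend$(u)$ for every rim node $u$.

Each optimization is a linear program, and ties are broken by a fixed rule. In an admissible fill, each $q$ has excess above $4t$ at no more than one rim node. A round therefore expands at most $m$ nodes, and

$$|S|\le1+\Delta+m^2h\Delta\le3m^2h\Delta .$$

The total running time is $|\mathcal T|$ times a polynomial in $m$, $h$, $\Delta$ and the number of buckets.

**Theorem 1.** *Let $\operatorname{err}(w)=\max_{q\in\mathcal Q}|q(\hat x_w-x^\star_w)|$. For every true table and every node $w$, the table returned by LookDown satisfies*

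$$\mathbb E[\operatorname{err}(w)^2]\le800\,s^2\ln(6m^3h^4\Delta).$$

*Proof.* Fix $w$. The value $\hat x_w$ is determined by a chain of at most $h$ calls, starting at the root and ending at the first window that contains $w$. Let $\zeta$ be the largest absolute noise in the windows of these calls. We prove three claims.

*(C1) For all $\lambda>0$, $\Pr[\zeta>\lambda]\le6m^3h^2\Delta\,e^{-\lambda^2/2s^2}$.*

These calls read at most $3m^2h^2\Delta$ nodes. List them in the order in which they are first read. The identity of each node is determined by the measurements at earlier nodes. Conditionally on that history, its noise has its original distribution. A union bound over the positions in the list and the $m$ queries proves the claim.

*(C2) If $\zeta\le t$, then $\operatorname{err}(w)\le10t$.*

The root has error at most $2t$. Suppose a call in the chain starts at $p$ with $\operatorname{err}(p)\le8t$, and take $x^\circ$ from Lemma 3. In every round,

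$$\varepsilon_{u,q}(x^\circ)\le|q(x^\circ_u-x^\star_u)|,$$

so the restriction of $x^\circ$ to $S$ is admissible.

Call an internal node $u$ strictly below $p$ *heavy* if $|q(x^\circ_u-x^\star_u)|>4t$ for some $q$. By Lemma 3, the nodes that are heavy for a given $q$ are pairwise comparable. There are thus at most $m(h-1)$ heavy nodes.

Consider a round in which the optimal fill $x$ has score above $6t$. The midpoint of $x$ and $x^\circ$ is admissible, so its score also exceeds $6t$. By convexity, some rim node $u$ and query $q$ satisfy

$$\varepsilon_{u,q}(x)+\varepsilon_{u,q}(x^\circ)>12t .$$

Each term is at most $8t$, so both exceed $4t$. Hence $u$ is heavy and is expanded in this round.

No node is expanded twice, so at most $m(h-1)$ rounds are of this kind. The call therefore accepts a fill in step 2. Its error is at most $8t+2t=10t$ throughout the window, and at most $6t+2t=8t$ on the rim. The claim follows by induction along the chain.

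*(C3) If $\zeta>t$, then $\operatorname{err}(w)\le12h\zeta$.*

The root has error at most $2\zeta$. A fill accepted in step 2 has error at most $9t+\zeta\le10\zeta$. In step 3, the fill $x^\circ$ has objective value at most $\operatorname{err}(p)+\zeta$, so the chosen fill has error at most $\operatorname{err}(p)+2\zeta$. After at most $h$ calls, the error is at most $10\zeta+2h\zeta$, which proves the claim.

Integrating (C1), and using $t^2\ge2s^2$, gives

$$\mathbb E[\zeta^2\mathbf 1_{\zeta>t}]\le(t^2+2s^2)/h^2\le2t^2/h^2 .$$

By (C2) and (C3), $\mathbb E[\operatorname{err}(w)^2]\le100t^2+288t^2\le400t^2$. ∎

### §3. Lower bounds

#### §3.1. A bound for every pattern

We adapt the argument of (*3*) to a total whose parts have descendants.

**Lemma 4.** *If $\sigma\ge h$, every estimator has risk $R\ge c\ln(\Delta d)$.*

*Proof.* To *spread* $\mu\ge h$ people of one bucket from a node, pass them downward, dividing them as evenly as possible between two children at each step. The counts $j$ levels below are at most $\mu2^{-j}+1$ and sum to at most $\mu$. Their squares, summed over the subtree, are at most $2\mu^2+(h+1)\mu\le4\mu^2$. Each column of $W$ has at most $C$ ones. The measurements in the subtree therefore shift by a vector of squared norm at most $C\mu^2$.

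First compare the empty table with one that has $\mu=\lceil\sigma\rceil$ people spread from the root. Consider the event that the published national total is at least $\mu/2$. Either it has probability at most $1/2$ under the second table or, by Lemma 1, it has probability at least $c$ under the first. In both cases $R\ge c$. Hence, if $R$ is finite, $\beta=\max(R,1)$ satisfies $\beta\le CR$.

Now put $\mu=\lceil4\sigma\sqrt\beta\rceil$. We use two families of tables $x^1,\dots,x^k$, with associated queries $Q_1,\dots,Q_k$ and $Q$.

- For $k=\Delta$, take a node $p$ with children $v_1,\dots,v_\Delta$. The table $x^j$ has $\mu$ people of bucket $(1,1)$, spread from $v_j$. Let $Q_j$ be TOTAL at $v_j$, and let $Q$ be TOTAL at $p$.
- For $k=d$, the table $x^j$ has $\mu$ people of bucket $(1,j)$, spread from the root. Let $Q_j$ be their national DETAILED count, and let $Q$ be the national TOTAL.

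In both families, $Q_j(x^j)=Q(x^1)=\mu$, and $\sum_jQ_j\le Q$ on every table. The noiseless measurements of $x^1$ and $x^j$ are at squared distance at most $C\mu^2$.

By Chebyshev's inequality, $Q_j(\hat x)\ge\mu/2$ with probability at least $3/4$ under $x^j$. Lemma 1 then gives $\mathbb E\,Q_j(\hat x)\ge(\mu/4)e^{-C\beta}$ under $x^1$. On the other hand, $\mathbb E\,Q(\hat x)\le5\mu/4$ under $x^1$. Thus $k\le5e^{C\beta}$, and $\ln k\le CR$ for both values of $k$. ∎

#### §3.2. Patterns that are not closed

**Lemma 5.** *Suppose everyone truly in node $v$ has type $i$, and $\hat x_v\ge0$ answers every aggregate query at $v$ within $\epsilon$. Then $\hat x_v$ contains at most $2a\epsilon$ people outside the class of $i$.*

*Proof.* For a type $j$ outside that class, choose a row $q$ of $W_2$ with $q_j\ne q_i$. One of $q$ and $\mathbf 1-q$ is a 0/1 vector that includes $j$ and excludes $i$. Its true answer is zero and its error is at most $2\epsilon$. By non-negativity, at most $2\epsilon$ people have type $j$. Sum over $j$. ∎

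For an integer $\mu$, let $g\in\mathbb Z_{\ge0}^d$ divide $\mu$ as evenly as possible among the races. Then $\|g\|^2\le\mu^2/d+\mu$. Since $W_2z=0$,

$$\|W(z\otimes g)\|^2=\|W_1z\|^2\|g\|^2\le C(\mu^2/d+\mu).\tag{S1}$$

**Theorem 2.** *Suppose the pattern is not closed, $h\le\min(d,\sigma)$ and $\beta\ge1$. Suppose that, for every true table, an estimator answers every aggregate query at every leaf with mean squared error at most $\beta\sigma^2$. Then, for some true table, a national DETAILED count with true value zero is published with mean at least*

$$\frac{\sigma\,n\,e^{-C\beta}}{3ahd}.$$

*Proof.* Choose a maximal collection of $N$ disjoint pairs of sibling leaves. Each internal node has at most one unpaired leaf child. Each internal node also equals or lies above a node whose children are all leaves, and such a node contributes a pair. There are therefore at most $hN$ internal nodes. Thus $n\le2N+hN$, and $N\ge n/(3h)$.

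Let $k$ be the number of rows of $W_2$, put $\mu=\lceil12a\sigma\sqrt{k\beta}\rceil$, and let $F=\operatorname{supp}(z)\setminus\{i_0\}$. Define a table $x^0$ as follows. In each pair $(w,w')$, the leaf $w'$ has $\mu\|z\|_\infty$ people in every bucket of $F\times[d]$. All other leaf counts are zero. In particular, nobody belongs to the class of $i_0$.

For each pair, obtain a table $x^w$ from $x^0$ by two changes:

- Add $z_{i_0}g_r$ to bucket $(i_0,r)$ at $w$, for every race $r$.
- Add $z_ig_r$ to bucket $(i,r)$ at $w'$, for every $i\in F$ and every race $r$.

This is a non-negative integer table. The measurements at $w$ and $w'$ shift by squared norm at most $C\mu^2$. Each of their at most $h$ common ancestors changes by $z\otimes g$. By (S1), and because $h\le d$ and $h\le\sigma\le\mu$, the total squared shift is at most

$$C\mu^2+Ch(\mu^2/d+\mu)\le C\mu^2\le C\beta\sigma^2 .$$

Let $M_w$ be the published number of people at $w$ in the class of $i_0$. Let $\epsilon$ be the largest error of an aggregate query at $w$. Under $x^w$, that leaf contains at least $\mu$ people, all of type $i_0$. Lemma 5 and the TOTAL query give $M_w\ge\mu-3a\epsilon$. Since $\mathbb E\epsilon^2\le k\beta\sigma^2$, we have $M_w\ge\mu/2$ with probability at least $3/4$.

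By Lemma 1, $\mathbb EM_w\ge\sigma e^{-C\beta}$ under $x^0$. Consistency and non-negativity imply that the national count of the class is at least $\sum_wM_w$. That count is a sum of at most $ad$ DETAILED counts, all truly zero. One of them has mean at least $N\sigma e^{-C\beta}/(ad)$. ∎

### §4. The dichotomy

**Theorem 3.** *Fix a pattern. For every tree with $h\le\min(d,\sigma)$,*

$$\Pi=\Theta(\log(\Delta d))\ \text{ if the pattern is closed},\qquad \Pi=\Theta(\log(nd))\ \text{ otherwise}.$$

*Both upper bounds are attained in polynomial time.*

*Proof.* *Closed patterns.* The lower bound is Lemma 4.

For the upper bound, fix a class $K$. Its population at a node is a fixed linear combination of the aggregate queries at that node. By Fact 1, the same combination of the measurements satisfies the tail assumption of §2 with $s=C\sigma$. So do the DETAILED measurements.

Run LookDown on the buckets $K\times[d]$, with $\mathcal Q$ consisting of the whole set and its singletons. Here $m\le ad+1$, so Theorem 1 gives mean squared error $O(\sigma^2\log(h\Delta d))$. Do this for every class, and round by Lemma 2. Every row of $W$ is a sum of at most $a$ of the queries used. Since $h\le d$, the risk is $O(\log(\Delta d))$.

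*Other patterns.* The upper bound is the maximum-norm fit of (*3, 4*). Choose a table minimizing the largest residual over all measurements, and round it. Every error is at most $2\|\eta\|_\infty+a$. There are $O(nd)$ measurements, so Fact 1 gives risk $O(\log(nd))$.

For the lower bound, take an estimator of finite risk $R$ and put $\beta=\max(R,1)$. Theorem 2 gives

$$\sqrt\beta\ge\frac{ne^{-C\beta}}{3ad^2},$$

so $\ln n\le C\beta+2\ln d$. Lemma 4 gives $\beta+\ln d\le CR$. Therefore $\ln(nd)\le CR$. ∎

**Remark 1.** Some relation between $h$ and $d$ is necessary. For any pattern, we can estimate the population of each type by summing its DETAILED measurements. Applying Theorem 1 to each type with $s=\sigma\sqrt d$ gives $\Pi=O(d\log(h\Delta d))$. This is $o(\log n)$ on complete binary trees when $d$ is fixed. For closed patterns and $\sigma\ge h$, the bounds $c\log(\Delta d)\le\Pi\le C\log(h\Delta d)$ hold at every depth. We do not know whether the $h$ in the last expression can be removed.

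### §5. Estimators that fix the root first

On a tree of depth one, call an estimator *root-first* if $\hat x_{\mathsf{rt}}$ depends on the measurements only through $y_{\mathsf{rt}}$ and $\sum_{v\ne\mathsf{rt}}y_v$. This includes TopDown and every method that determines the root from its BLUE, such as BlueDown.

For closed patterns, the estimator of Theorem 3 is root-first before rounding, and its risk is $O(\log d)$ on trees of bounded size. For other patterns this is impossible.

#### §5.1. A general obstacle

**Theorem 4.** *If the pattern is not closed and $\sigma\ge\sqrt d$, there is a tree of depth one with at most $a$ leaves on which every root-first estimator has risk $\Omega(d)$.*

*Proof.* Take one leaf for each $i\in\operatorname{supp}(z)$, and put $\mu=\lceil\sigma\sqrt d\rceil$. In the table $x$, leaf $i$ has $\mu\|z\|_\infty$ people in each bucket $(i,r)$ and no others. In the table $x'$, these counts are changed by $z_ig_r$.

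The law of $(y_{\mathsf{rt}},\sum_{v\ne\mathsf{rt}}y_v)$ under $x'$ is obtained from its law under $x$ by adding $W(z\otimes g)$ to the noise at the root and at one leaf. By (S1), this shift has squared norm at most $C\sigma^2$.

The national population $X$ of the class of $i_0$ differs by at least $\mu$ between the two tables. Apply Lemma 1 to the event that its published value $\hat X$ exceeds the midpoint. As in Lemma 4, we obtain $\mathbb E(\hat X-X)^2\ge c\mu^2$ under one of the two tables.

In both tables, each leaf contains a single type. Lemma 5 and the TOTAL queries give $|\hat X-X|\le C\epsilon$, where $\epsilon$ is the largest error of an aggregate query at a leaf. There are only $O(1)$ such queries, so one has mean squared error at least $c\sigma^2d$. ∎

#### §5.2. The bias of TopDown and BlueDown

**Theorem 5.** *Take the 2020 pattern, with $d$ and $\sigma$ at least a sufficiently large constant, and a tree consisting of a root and two leaves. For each of TopDown and BlueDown, there is a true table for which an aggregate query at a leaf has true answer zero and published mean at least $c\sigma d$.*

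*Proof.* Put $L$ people of type $A$ and of each race in the first leaf. Put $L$ people of type $B$ and of each race in the second. We will take $L$ large. The proof has four steps.

*Step 1: the root program.* Both algorithms minimize $\|W(x-x^\star_{\mathsf{rt}})-\xi\|^2$ over $x\ge0$, and then round each entry to a neighboring integer. For TopDown, $\xi=\eta_{\mathsf{rt}}$. For BlueDown, the three local least-squares estimates have the same covariance, proportional to $(W^\top W)^{-1}$. Its bottom-up pass therefore gives $\xi=(2\eta_{\mathsf{rt}}+\eta_1+\eta_2)/3$.

Let $e$ minimize $\|We-\xi\|$, subject to non-negativity only on the types outside $\{A,B\}$. It does not depend on $L$. Since $0$ is feasible,

$$\|e\|\le\|We\|\le2\|\xi\| .$$

Whenever $L>2\|\xi\|$, the omitted constraints hold, and the root solution is $x^\star_{\mathsf{rt}}+e$.

Write $e_r\in\mathbb R^{32}$ for the part of $e$ with race $r$, and $\xi_r$ for the noise in the $W_1$ queries of that race. Define

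$$\bar e=\sum_re_r,\qquad M_r=\sum_{i\notin\{A,B\}}e_{r,i}\ge0,\qquad M=\sum_rM_r .$$

With $G=W_1^\top W_1$, which is positive definite, the optimality conditions are

$$Ge_r-W_1^\top\xi_r+\lambda=\nu_r,\qquad\nu_r\ge0,\qquad\nu_{r,A}=\nu_{r,B}=0.\tag{S2}$$

Here $\lambda$ lies in the row space of $W_2$ and is the same for every race.

*Step 2: the multipliers are small unless $M$ is large.* The aggregate queries for households and for student housing give $|\bar e_A|,|\bar e_B|\le2\|\xi\|+M$. Hence $\|\bar e\|_1\le3M+4\|\xi\|$.

Multiply (S2) by $z=\mathbf 1_{A'}+\mathbf 1_{B'}-\mathbf 1_A-\mathbf 1_B$, and sum over races. The term $\lambda$ drops out, and the noise has mean zero. Since $\mathbb E\|\xi\|\le C\sigma\sqrt d$,

$$\mathbb E\sum_r\nu_{r,A'}\le\mathbb E\,z^\top G\bar e\le C\big(\mathbb EM+\sigma\sqrt d\big).\tag{S3}$$

*Step 3: $M$ is large.* Choose $\gamma$ supported on $\{A,B,A'\}$ with $\gamma_{A'}=1$ and $(G\gamma)_A=(G\gamma)_B=0$. This is possible because the principal submatrix of $G$ on $\{A,B\}$ is invertible. Then $|\gamma^\top Ge_r|\le CM_r$. Multiplying (S2) by $\gamma$ gives

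$$|Z_r-\gamma^\top\lambda|\le CM_r+\nu_{r,A'},\qquad\text{where }Z_r=(W_1\gamma)^\top\xi_r .$$

The $Z_r$ are independent and identically distributed, and $W_1\gamma\ne0$. By Fact 1, $Y=Z_1-Z_2$ has $\mathbb EY^2\ge c\sigma^2$ and $\mathbb EY^4\le C\sigma^4$. Hölder's inequality gives

$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge c\sigma .$$

Pair the races, and apply the triangle inequality and (S3):

$$c\sigma d\le\mathbb E\sum_{j\le d/2}|Z_{2j-1}-Z_{2j}|\le\mathbb E\sum_r|Z_r-\gamma^\top\lambda|\le C\big(\mathbb EM+\sigma\sqrt d\big).$$

For large $d$, this gives $\mathbb EM\ge c\sigma d$.

*Step 4: the leaves inherit the error.* By monotone convergence, $\mathbb E[M\mathbf 1_{L>2\|\xi\|}]\ge c\sigma d$ for large $L$. Rounding removes at most $30d$ of these people. For large $\sigma$, the published root therefore has, in expectation, at least $c\sigma d$ people of types other than $A$ and $B$.

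Each of them is assigned to a leaf. In the first leaf, such a person is Hispanic, is a minor, or lives in one of the seven other housing categories. The person is thus counted by one of nine aggregate queries whose true answer is zero. There are nine corresponding queries for the second leaf. One of these 18 queries has published mean at least $c\sigma d$. ∎

**Remark 2.** The proof also applies when the national total is imposed exactly. The point $e=0$ remains feasible, and the new multiplier adds a multiple of the TOTAL row to $\lambda$.

### §6. Additional related work

The closest lower bound is the uncertainty principle of Abowd et al. (*3*). It concerns one sum and its parts, and it applies to all private mechanisms. Our bounds concern a given set of measurements on a tree. Lemma 4 follows their method. The new element in Theorem 2 is an exchange that is nearly invisible at every ancestor, which lets a constant fraction of the leaves compete on balanced trees.

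Boninsegna (*9*) analyzed level-by-level maximum-norm fitting with one count per node, and obtained an error bound that accumulates over the levels. Step 3 of LookDown extends that fitting rule, and his feasible-offset argument is a scalar precursor of Lemma 3. The adaptive window in step 2 is what prevents the accumulation. Zhu et al. (*10*) studied the bias of projections onto non-negativity constraints, which is the effect that drives Theorem 5.

Chatterjee and Lafferty (*11*) introduced the denoising of scalar flows on trees, and Wang (*12*) determined its minimax rate on every tree. Their loss is summed over nodes, and Wang's minimax risk permits estimates that violate the constraints. Lebeda et al. (*13*) gave optimal Gaussian factorization mechanisms for consistent counts on complete trees, including per-node workloads. Their estimates are unbiased and may be negative. To our knowledge, no earlier result identifies a property of the per-node workload that determines the price of non-negativity.
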